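\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\def\S{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}

\title{\bf Optimal Local Dimension Walks\\ on Generalized Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d,k,d',k'$ be positive integers. We study linear operators that send isotropic positive definite functions on $\S^d\times\R^k$ to such functions on $\S^{d'}\times\R^{k'}$. An operator is called local if it never enlarges the geodesic radius of the support, and smoothness is measured by moments of the spectral measure. For $s,s'\ge0$, we prove that a local operator taking smoothness $s$ to smoothness $s'$, and not vanishing on all compactly supported functions, exists if and only if
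\[
s'+d'+k'\le s+d+k .
\]
Equality is attained by an explicit one-to-one operator, which can trade the dimension of one factor for that of the other. We also find the sharp bound for operators that respect the support in each factor separately. Finally, we show that a local operator with a local inverse, between the cones of smooth compactly supported functions, exists only for $d=d'$, and is then a multiple of Matheron's Euclidean operator.
\end{abstract}

\section{Introduction}

\subsection{Context}

A dimension walk turns a positive definite function on one space into a positive definite function on a space of another dimension. This paper determines how much smoothness a walk can produce on the generalized spaces $\S^d\times\R^k$ when it may not enlarge supports. Three considerations lead to the question.

a) Compactly supported covariance functions give sparse matrices \citep{furrer}. The usual way to make them smoother is to apply a mont\'ee and accept a loss of dimension \citep{wendland}. One would like to know whether that loss is necessary.

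b) The two dimensions of a product play different roles. For data on the Earth, $d=2$ is imposed, while a model may have Euclidean dimensions to spare. It is natural to ask whether these can pay for smoothness along the sphere.

c) The Euclidean mont\'ee is undone by the descente, whereas its spherical counterpart needs an additive correction. This raises the question of which walks are reversible.

\subsection{Literature Review}

The mont\'ee and descente on $\R^k$ are due to \citet{matheron}. They were developed, for fractional orders as well, by \citet{schaback} and \citet{castell}. On spheres, \citet{bzc17} gave walks in steps of two dimensions and \citet{bzc16} gave walks in steps of one. \citet{bs19} extended both kinds to $\S^d\times\R$. The effect of the spherical operators on differentiability is studied by \citet{trubner} and \citet{ge26b}.

Walks of turning bands type keep the mixing measure fixed; see \citet{bs21} for spheres and \citet{pfep} for products. They do not improve the moments of that measure. Passing between the two geometries is also delicate: in even dimensions, replacing Euclidean by geodesic distance can destroy positive definiteness, however small the support \citep{ge26a,huang}.

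The work closest to ours is that of \citet{lpp}. For $d,k>2\kappa$, their Theorem 4.10 and Corollary 4.12 give a mont\'ee from $\S^d\times\R^k$ to $\S^{d-2\kappa}\times\R^{k-2\kappa}$. It requires three summability conditions, and a correction term that need not respect the support. In general it gains $2\kappa$ orders of smoothness and no more (Remark \ref{r-compare}).

\subsection{The Problem, and Our Contribution}

The operators on products mentioned above act on one factor at a time. To our knowledge, it has not been determined whether other operators can do better. We settle this question for local walks, that is, for walks that do not enlarge the geodesic radius of the support.

Our main result, Theorem \ref{t-main}, says that the only constraint on a local walk that is nonzero on compactly supported functions is that smoothness plus total dimension cannot increase. Between the spaces considered by \citet{lpp}, we obtain a one-to-one local walk that needs no summability condition and no correction, and that gains $4\kappa$ orders. The value $4\kappa$ is optimal. Walks that respect the support in each factor separately cannot gain more than $2\kappa$, so the improvement requires an operator that mixes the factors. We also classify the reversible local walks on smooth compactly supported functions.

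Section 2 fixes the notation. Section 3 recalls the classical operators and constructs the new ones. The results are stated in Section 4 and proved in Appendix A.

\section{Notations and Background}

Throughout, $X=\S^d\times\R^k$ and $X'=\S^{d'}\times\R^{k'}$, where $d,k,d',k'$ are positive integers. We put
\[
N=d+k,\qquad \lambda=\frac{d-1}2,\qquad a=d-d',\qquad b=k-k',
\]
and define $N'$ and $\lambda'$ in the same way for $X'$. For two points of $X$, let $\theta$ be the geodesic distance between their spherical components and $t$ the distance between their Euclidean components. The cone $\PP(X)$ consists of the continuous $\varphi:[-1,1]\times[0,\infty)\to\R$ for which $\varphi(\cos\theta,t)$ is a positive (semi)definite kernel on $X$.

We write $\sigma$ for the uniform probability measure on a unit sphere, and $\Omega_k(t)=\int_{\S^{k-1}}e^{it\zeta_1}d\sigma(\zeta)$. Let $W_n^d$ be the Gegenbauer polynomial of degree $n$ and index $\lambda$, normalized by $W_n^d(1)=1$, with $W_n^1(\cos\theta)=\cos n\theta$. Put $Q=[0,\infty)^2$ and $\Sigma=\Z_+\times[0,\infty)$. By Theorem 3.3 of \citet{berg} and the theorem of \citet{scho}, $\varphi\in\PP(X)$ if and only if
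\begin{equation}\label{e-rep}
\varphi(x,t)=\int_\Sigma W_n^d(x)\,\Omega_k(rt)\,d\mu_\varphi(n,r)
\end{equation}
for a finite nonnegative measure $\mu_\varphi$. This \emph{spectral measure} is unique.

For $z=(z_1,z_2)\in Q$ put $\br z=1+z_1+z_2$. For real $s$ define
\[
\|\varphi\|_s=\int_\Sigma\br z^s\,d\mu_\varphi(z),\qquad
\PP^s(X)=\{\varphi\in\PP(X):\|\varphi\|_s<\infty\}.
\]
Thus $\PP^s(X)=\PP(X)$ for $s\le0$. Derivatives of order $j$ of the kernel under the integral in \eqref{e-rep} are $O(\br z^j)$. Hence members of $\PP^s(X)$ have kernels of class $C^j$ for every integer $0\le j\le s$.

We regard the support of $\varphi$ as a set of pairs $(\theta,t)\in Q$. The \emph{range} $R(\varphi)$ is the supremum of $\sqrt{\theta^2+t^2}$ over the support, with $R(0)=0$. The members of $\PP^s(X)$ of finite range form the cone $\PP_c^s(X)$. The intersection of these cones, $\PP_c^\infty(X)$, consists of the members of $\PP(X)$ with finite range and a smooth kernel.

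A \emph{walk} is an additive, positively homogeneous map $T$ from a subcone of $\PP(X)$ into $\PP(X')$. No continuity is assumed. The walk is \emph{local} if $R(T\varphi)\le R(\varphi)$ for every $\varphi$ in its domain. It \emph{preserves boxes} if $T\varphi$ is supported in $[0,\alpha]\times[0,\beta]$ whenever $\varphi$ is.

\subsection{Some Useful Facts}

The symbol $\asymp$ denotes two-sided bounds with positive constants, and allows both sides to be infinite. The Euclidean Fourier transform is $\wh f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$. We identify a function $F$ on $Q$ with the function $F(|\xi_1|,|\xi_2|)$ on $\R^N=\R^d\times\R^k$.

\paragraph{Spectral densities.}
Let $N_{d,n}\asymp(1+n)^{d-1}$ be the dimension of the space of spherical harmonics of degree $n$ on $\S^d$. Define a measure on $\Sigma$ by $m_X(\{n\}\times dr)=N_{d,n}r^{k-1}dr$. For continuous $f$ of finite range put
\begin{equation}\label{e-dens}
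\wh f(n,r)=c_X\int_0^\pi\!\!\int_0^\infty f(\cos\theta,t)\,W_n^d(\cos\theta)\,\Omega_k(rt)\,(\sin\theta)^{d-1}t^{k-1}\,dt\,d\theta .
\end{equation}
The constant $c_X>0$ is chosen so that $d\mu_\varphi=\wh\varphi\,dm_X$ for $\varphi\in\PP_c^0(X)$. The kernel of $f$ is smooth exactly when $\wh f$ decreases rapidly. In the other direction, when $G(n+\lambda,r)$ is $m_X$-integrable we put
\[
\Lambda_XG(x,t)=\int_\Sigma G(n+\lambda,r)\,W_n^d(x)\,\Omega_k(rt)\,dm_X(n,r).
\]

\paragraph{Products.}
The product of the integrands in \eqref{e-rep} at $(n_1,r_1)$ and $(n_2,r_2)$ belongs to $\PP(X)$. Its spectral measure is a probability measure carried by $\{n\le n_1+n_2,\ r\le r_1+r_2\}$. Therefore
\begin{equation}\label{e-prod}
\|\varphi\psi\|_s\le\|\varphi\|_s\|\psi\|_s,\qquad s\ge0 .
\end{equation}

\paragraph{Weights.}
A \emph{weight} is a function $w(z)=(1+z_1)^p(1+z_2)^q\br z^s$ on $Q$, with $p,q,s$ real. For suitable $C$ and $L$ it satisfies
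\begin{equation}\label{e-weight}
C^{-1}(1+|z-\tilde z|)^{-L}\le \frac{w(z)}{w(\tilde z)}\le C(1+|z-\tilde z|)^{L}.
\end{equation}
A measurable $F\ge0$ on $Q$ is \emph{regular} if, for some $K$, $F(z)\le KF(\tilde z)$ whenever $|z-\tilde z|\le1$. Multiplication by a weight preserves regularity. Put
\[
S_{d,k}(F)=\sum_{i,j\ge0}F(i,j)(1+i)^{d-1}(1+j)^{k-1}.
\]
Cutting $Q$ into unit squares shows that, for regular $F$,
\begin{equation}\label{e-disc}
\begin{split}
S_{d,k}(F)&\asymp\int_\Sigma F(n+\lambda,r)\,dm_X\asymp\int_{\R^d\times\R^k}F(|\xi_1|,|\xi_2|)\,d\xi\\
&\asymp\int_{\R\times\R^k}F(|\nu|,|\xi_2|)(1+|\nu|)^{d-1}\,d\nu\,d\xi_2,
\end{split}
\end{equation}
with constants depending only on $K$, $d$ and $k$.

\paragraph{Cutoff functions.}
The function $q_j(y)=(1+|y|^2)^{-(j+1)/2}$ is integrable on $\R^j$, and its Fourier transform is a positive multiple of $e^{-|\xi|}$. Given $R>0$, fix a smooth radial $u$ that is positive for $|y|<R/2$ and zero elsewhere, and put $h_{j,R}=(u*u)\,q_j$. This function is smooth, radial, positive for $|y|<R$ and zero elsewhere. Its transform decreases rapidly and is a positive multiple of $\wh u^{\,2}*e^{-|\cdot|}$. Hence
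\begin{equation}\label{e-cut}
0<\wh h_{j,R}(\xi)\le e^{|\xi-\eta|}\,\wh h_{j,R}(\eta),\qquad \xi,\eta\in\R^j .
\end{equation}

\paragraph{Supports.}
A \emph{lower set} is a closed set $\Gamma\subset Q$ that contains $[0,z_1]\times[0,z_2]$ whenever it contains $z$. Boxes and quarter discs centred at the origin are examples. The next lemma is an instance of the finite propagation speed method of \citet{cgt}.

\begin{lem}\label{l-speed}
Let $\Gamma$ be a lower set. Let $g\in L^1(\R^2)$ be even in each variable, with $g(\alpha,\beta)=0$ when $(|\alpha|,|\beta|)\notin\Gamma$.
\begin{enumerate}
\item[(i)] If $\wh g(n+\lambda,r)$ is $m_X$-integrable, then $\Lambda_X\wh g$ is supported in $\Gamma$.
\item[(ii)] If $\wh g(|\xi_1|,|\xi_2|)$ is integrable on $\R^d\times\R^k$, then its inverse Fourier transform vanishes when $(|y_1|,|y_2|)\notin\Gamma$.
\end{enumerate}
The same holds for a single factor, with $g\in L^1(\R)$ and $\Gamma=[0,R]$.
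\end{lem}

\section{Mont\'ee and Descente Operators, Old and New}

Apart from normalizations, the mont\'ees of \citet{lpp} are
\[
I_1\varphi(x,t)=\int_{-1}^x\varphi(u,t)\,du,\qquad
I_2\varphi(x,t)=\int_t^\infty v\,\varphi(x,v)\,dv,\qquad I_3=I_1I_2,
\]
and the descentes are $\partial_x$ and $-t^{-1}\partial_t$. All of them preserve boxes. The function $I_3^\kappa\varphi$ need not be positive definite, and the correction $H^\kappa$ constructed in that paper is a polynomial in $x$ of degree less than $\kappa$, with coefficients depending on $t$.

The Euclidean operators follow the rule of \citet{matheron}: change the dimension and keep the spectral density. When $d=d'$, we accordingly define $\M$ on $\PP_c^\infty(X)$ by
\begin{equation}\label{e-M}
d\mu_{\M\varphi}=\wh\varphi\,dm_{X'} .
\end{equation}
Up to positive constants, $\M=I_2$ for $k'=k-2$ and $\M=-t^{-1}\partial_t$ for $k'=k+2$.

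On the sphere we use the operator
\[
Af(x)=(1+x)^{1/2}\int_{-1}^x(x-u)^{\lambda-1}(1+u)^{\lambda-1/2}f(u)\,du,\qquad d\ge2,
\]
and take $A$ to be the identity for $d=1$. Up to a constant, $A$ is the composition of $d-1$ one-step operators of \citet{bzc16}, and the next lemma is essentially theirs.

\begin{lem}\label{l-A}
The operator $A$ is bounded and one-to-one on $C[-1,1]$, and
\[
AW_n^d(\cos\alpha)=\sum_{j=0}^{d-1}c_{n,j}\cos\big((n+j)\alpha\big),\qquad c_{n,j}>0,\qquad\sum_{j=0}^{d-1}c_{n,j}\asymp(1+n)^{1-d}.
\]
\end{lem}

\subsection{Operators that Exchange Dimensions}

Let $\varphi\in\PP(X)$. The construction has three steps.

The first step is a mont\'ee to the plane. With $A$ acting on the first variable, put
\begin{equation}\label{e-g}
g_\varphi(\alpha,\beta)=h_{1,\pi}(\alpha)\int_{\R^{k-1}}q_k(\beta,\eta)\,A\varphi\Big(\cos\alpha,\sqrt{\beta^2+|\eta|^2}\Big)\,d\eta,
\qquad G_0=\wh g_\varphi .
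\end{equation}
There is no integration when $k=1$. The function $g_\varphi$ is integrable and even in each variable. Its value at $(\alpha,\beta)$ involves $\varphi(\cos\theta,t)$ only for $\theta\ge|\alpha|$ and $t\ge|\beta|$. So, if $\varphi$ is supported in a lower set $\Gamma$, then $g_\varphi$ satisfies the hypothesis of Lemma \ref{l-speed}.

The second step mixes the two factors. For continuous $F$ on $\R^N$, define the angular average
\[
PF(\rho\omega)=\int_{\S^{N-1}}e^{\omega\cdot\zeta}F(\rho\zeta)\,d\sigma(\zeta),\qquad\rho\ge0,\quad\omega\in\S^{N-1}.
\]
Regard $G_0$ as a function on $\R^d\times\R^k$, and put
\[
G_1=PG_0,\qquad G_2(\xi_1,\xi_2)=\int_{\R^d}\wh h_{d,3}(\xi_1-\eta)\,G_1(\eta,\xi_2)\,d\eta .
\]
Both functions are bounded and continuous. They depend only on $(|\xi_1|,|\xi_2|)$, because $P$ commutes with orthogonal maps. The convolution is used only to make the walk one-to-one, and for that it matters that $3<\pi$.

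The third step is a descente to $X'$. Whenever the integrals converge absolutely, we set
\[
\E\varphi=\Lambda_{X'}G_2,\qquad \B\varphi=\Lambda_{X'}G_0 .
\]
The operator $\B$ omits the second step, and is assembled from classical one-factor constructions. The additional gain of $\E$ comes from $P$.

\section{Dimension Walks from $\PP(\S^d\times\R^k)$ to $\PP(\S^{d'}\times\R^{k'})$}

\subsection{Local Operators}

We begin with the main result.

\begin{thm}\label{t-main}
Let $d,k,d',k'$ be positive integers and let $s,s'\ge0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $s'+d'+k'\le s+d+k$;
\item[(ii)] there is a one-to-one local walk from $\PP^s(X)$ into $\PP^{s'}(X')$;
\item[(iii)] there is a nonzero local walk from $\PP_c^s(X)$ into $\PP^{s'}(X')$.
\end{enumerate}
\end{thm}

Some condition on supports is needed for any such bound. Without one, the measure $e^{-n-r}\mu_\varphi$ could serve as a spectral measure on every $X'$, with all moments finite.

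Both directions of Theorem \ref{t-main} hold in a more precise form. The first concerns $\E$, which does not depend on $s$.

\begin{thm}\label{t-E}
For $\varphi\in\PP(X)$, the measure $G_2(n+\lambda',r)\,dm_{X'}$ is nonnegative. It is finite if and only if $\varphi\in\PP^{N'-N}(X)$, which is automatic when $N'\le N$. On the cone $\PP^{N'-N}(X)$ the following hold.
\begin{enumerate}
\item[(i)] $\E$ is a one-to-one local walk into $\PP(X')$.
\item[(ii)] For every real $s$, $\|\E\varphi\|_{s+N-N'}\asymp\|\varphi\|_s$, with constants independent of $\varphi$.
\item[(iii)] If $M>\max\{N,N'\}$ and $d\mu_\varphi/dm_X\asymp\br z^{-M}$, then $d\mu_{\E\varphi}/dm_{X'}\asymp\br z^{-M}$.
\end{enumerate}
\end{thm}

Part (iii) says that an isotropic reproducing kernel for the Sobolev space of order $M/2$ on $X$ is sent to one for the same order on $X'$. The next result shows that the gain in (ii) cannot be improved, even by a logarithm.

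\begin{thm}\label{t-bound}
Let $s\ge0$ and let $T:\PP_c^s(X)\to\PP(X')$ be a nonzero walk. Suppose either that $T$ is local and $\gamma=a+b$, or that $T$ preserves boxes and $\gamma=\min\{a,b,a+b\}$. Then $s+\gamma\ge0$. Moreover, for every nondecreasing unbounded $\ell:(0,\infty)\to(0,\infty)$ there is $\varphi\in\PP_c^s(X)$ such that
\[
\int_\Sigma\br z^{s+\gamma}\,\ell(\br z)\,d\mu_{T\varphi}(z)=\infty .
\]
\end{thm}

Taking $a=b=2\kappa$ and $s=0$ in Theorems \ref{t-E} and \ref{t-bound} gives the case treated by \citet{lpp}.

\begin{cor}\label{c-source}
Let $\kappa$ be a positive integer, let $d,k>2\kappa$, and let $X'=\S^{d-2\kappa}\times\R^{k-2\kappa}$. Then $\E$ is a one-to-one local walk from the whole of $\PP(X)$ into $\PP^{4\kappa}(X')$. In particular, every $\E\varphi$ has a kernel of class $C^{4\kappa}$. No nonzero local walk maps $\PP_c^0(X)$ into $\PP^{s'}(X')$ with $s'>4\kappa$.
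\end{cor}

\begin{rem}\label{r-compare}
For comparison, take $\varphi(x,t)=e^{-t^2}\sum_nb_nW_n^d(x)$ with $b_n=(n+2)^{-1}\log^{-2}(n+2)$. This function meets the conditions of Theorem 4.10 of \citet{lpp}. We have
\[
(W_{n+1}^{d-2})'=\frac{(n+1)(n+d-2)}{d-2}\,W_n^d,\qquad I_2e^{-t^2}=\tfrac12e^{-t^2}.
\]
So the spectral measure of $H^\kappa+I_3^\kappa\varphi$ gives mass $\asymp b_n(1+n)^{-2\kappa}$ to the degree $n+\kappa$. Its moment of order $s'$ is infinite for every $s'>2\kappa$. On the other hand, $\E$ is less elementary than $I_3^\kappa$, and we do not claim that it preserves closed forms.
\end{rem}

\subsection{Operators that Preserve Boxes}

If the support must be respected in each factor separately, no exchange is possible.

\begin{thm}\label{t-box}
Let $s,s'\ge0$. A nonzero walk from $\PP_c^s(X)$ into $\PP^{s'}(X')$ that preserves boxes exists if and only if
\[
s'-s\le\min\{a,b,a+b\}.
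\]
In that case $\B$ is such a walk, and it maps all of $\PP^s(X)$ into $\PP^{s'}(X')$.
\end{thm}

\begin{rem}
The gain of $\E$ exceeds this bound whenever $d'<d$ or $k'<k$. From $\S^2\times\R^k$ to $\S^2\times\R$, the operator $\E$ gains $k-1$ orders in space and time jointly, whereas the best gain under preservation of boxes is zero. From $\S^2\times\R^3$ to $\S^4\times\R$, it is defined on the whole class and loses nothing, whereas preservation of boxes costs two orders.
\end{rem}

\subsection{Reversible Operators}

Our last result characterizes the Euclidean mont\'ee and descente, and shows that they have no exact spherical analogue.

\begin{thm}\label{t-rigid}
Let $T:\PP_c^\infty(X)\to\PP_c^\infty(X')$ be a bijective walk such that $T$ and $T^{-1}$ are local. Then $d=d'$, and $T$ is a positive multiple of the operator $\M$ in \eqref{e-M}. Conversely, if $d=d'$, then $\M$ has these properties for all $k$ and $k'$.
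\end{thm}

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{equation}{0}

\begin{proof}[\bf Proof of Lemma \ref{l-speed}]
Let $\Delta_1$ and $\Delta_2$ be the Laplacians of the two factors of $X$. The operator $\lambda^2-\Delta_1$ acts as $(n+\lambda)^2$ on spherical harmonics of degree $n$. So $\Lambda_X\wh g$ is, up to a constant, the continuous kernel of
\[
\iint g(\alpha,\beta)\,\cos\big(\alpha\sqrt{\lambda^2-\Delta_1}\big)\otimes\cos\big(\beta\sqrt{-\Delta_2}\big)\,d\alpha\,d\beta .
\]
The two cosines solve the Klein--Gordon and wave equations. They therefore spread supports by at most $|\alpha|$ and $|\beta|$.

Take two points of $X$ whose distances $(\theta,t)$ lie outside $\Gamma$. As $\Gamma$ is a closed lower set, there is $\eta>0$ such that every $z\in\Gamma$ has $z_1<\theta-\eta$ or $z_2<t-\eta$. The operator thus has zero matrix element between any two product test functions supported close enough to these points. Hence the kernel vanishes there, which is (i). For (ii), replace $\lambda^2-\Delta_1$ by minus the Laplacian of $\R^d$. For a single factor, omit one cosine.
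\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l-A}]
Assume $d\ge2$. The substitution $1+u=(1+x)v$ gives
\[
Af(x)=(1+x)^{d-1}\int_0^1(1-v)^{\lambda-1}v^{\lambda-1/2}f\big((1+x)v-1\big)\,dv,
\]
so $A$ is bounded on $C[-1,1]$. It is one-to-one because Riemann--Liouville integrals are. Bateman's integral for Jacobi polynomials \citep[18.17.9]{dlmf}, reflected through $x\mapsto-x$, gives
\[
AW_n^d(x)=\frac{\Gamma(\lambda)\Gamma(\lambda+\frac12)\,n!}{\Gamma(n+d-\frac12)}\,(1+x)^{d-1}P_n^{(-1/2,\,d-3/2)}(x).
\]
We now apply $d-1$ times, with $p=-1/2$ and $q\ge-1/2$, the relation \citep[18.9.6]{dlmf}
\[
\Big(n+\frac{p+q}2+1\Big)(1+x)P_n^{(p,q+1)}(x)=(n+1)P_{n+1}^{(p,q)}(x)+(n+q+1)P_n^{(p,q)}(x).
\]
This writes $AW_n^d$ as a positive combination of the polynomials $P_{n+j}^{(-1/2,-1/2)}$, $0\le j\le d-1$, which are positive multiples of Chebyshev polynomials. Finally, $\sum_jc_{n,j}=AW_n^d(1)$ is a constant multiple of $\Gamma(n+\frac12)/\Gamma(n+d-\frac12)\asymp(1+n)^{1-d}$.
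\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-E}]
Write $h=h_{1,\pi}$.

\medskip\noindent{\bf Step 1: the function $G_0$.}
By \eqref{e-g}, $G_0(\nu,|\xi_2|)$ is the Fourier transform on $\R\times\R^k$ of $h(\alpha)q_k(y_2)A\varphi(\cos\alpha,|y_2|)$. From \eqref{e-rep}, Lemma \ref{l-A} and Fubini's theorem we get, with $c>0$,
\begin{equation}\label{e-G0}
\begin{split}
G_0(\nu,|\xi_2|)=c\int_\Sigma\sum_{j=0}^{d-1}c_{n,j}&\big[\wh h(\nu-n-j)+\wh h(\nu+n+j)\big]\\
&\times\int_{\S^{k-1}}e^{-|\xi_2-r\zeta|}\,d\sigma(\zeta)\,d\mu_\varphi(n,r).
\end{split}
\end{equation}
By \eqref{e-cut}, this implies
\begin{equation}\label{e-harnack}
0\le G_0(\xi)\le e^{2|\xi-\eta|}G_0(\eta),\qquad\xi,\eta\in\R^N .
\end{equation}
In particular $G_0$ is regular, with a constant independent of $\varphi$.

Let $w$ be a weight. Multiply \eqref{e-G0} by $w(|\nu|,|\xi_2|)(1+|\nu|)^{d-1}$ and integrate over $\R\times\R^k$. The functions $\wh h$ and $e^{-|\cdot|}$ are positive and decrease rapidly. So, by \eqref{e-weight}, the contribution of the point $(n,r)$ is
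\[
\asymp w(n,r)(1+n)^{d-1}\sum_jc_{n,j}\asymp w(n,r).
\]
With \eqref{e-disc} we obtain
\begin{equation}\label{e-mom}
S_{d,k}(wG_0)\asymp\int_{\R^N}wG_0\,d\xi\asymp\int_\Sigma w\,d\mu_\varphi .
\end{equation}
Taking $w=1$ shows that $G_0$, and hence $G_1$ and $G_2$, are integrable on $\R^N$. All three are nonnegative.

\medskip\noindent{\bf Step 2: moments.}
Put $H(\rho)=\int_{\S^{N-1}}G_0(\rho\zeta)\,d\sigma(\zeta)$. By \eqref{e-harnack} and the definition of $P$,
\begin{equation}\label{e-H}
H(\rho)\le e^{2|\rho-\tilde\rho|}H(\tilde\rho),\qquad e^{-1}H(|\xi|)\le G_1(\xi)\le eH(|\xi|).
\end{equation}
So $G_1$ is regular with constant $e^4$. The same holds for $G_2$, which is a positive mixture of translates of $G_1$.

For every weight $w$, Tonelli's theorem and \eqref{e-weight} give $\int_{\R^N}wG_2\asymp\int_{\R^N}wG_1$. By \eqref{e-disc}, this means $S_{d,k}(wG_2)\asymp S_{d,k}(wG_1)$. The same comparison holds for $S_{d',k'}$, because
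\begin{equation}\label{e-w0}
S_{d',k'}(F)=S_{d,k}(w_0F),\qquad w_0(z)=(1+z_1)^{-a}(1+z_2)^{-b}.
\end{equation}
Put $s'=s+N-N'$. Using \eqref{e-disc} in dimensions $(d',k')$, together with \eqref{e-H}, we find
\[
\int_\Sigma\br z^{s'}G_2(n+\lambda',r)\,dm_{X'}\asymp S_{d',k'}\big(\br\cdot^{s'}H(|\cdot|)\big)\asymp\int_0^\infty(1+\rho)^{s'}H(\rho)\,\rho^{N'-1}d\rho .
\]
On the other hand, \eqref{e-mom} in polar coordinates gives
\[
\|\varphi\|_s\asymp\int_0^\infty(1+\rho)^{s}H(\rho)\,\rho^{N-1}d\rho .
\]
By \eqref{e-H}, each of the two integrals in $\rho$ is comparable with its part over $[1,\infty)$. There the integrands are comparable, since $s'+N'=s+N$. The case $s'=0$ is the finiteness criterion. By \eqref{e-rep}, it also shows that $\E$ is a walk into $\PP(X')$, with $d\mu_{\E\varphi}=G_2(n+\lambda',r)\,dm_{X'}$. The general case is (ii).

\medskip\noindent{\bf Step 3: locality.}
Let $\Phi_j$ be the inverse Fourier transform of $G_j$ on $\R^N$. We claim that $\Phi_1=P\Phi_0$, which is a form of the Bochner--Hecke principle. For $\rho,\tilde\rho\ge0$ put
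\[
J(\omega,\tilde\omega)=\int_{\S^{N-1}}e^{\omega\cdot\zeta}\,e^{i\rho\tilde\rho\,\zeta\cdot\tilde\omega}\,d\sigma(\zeta).
\]
The reflection that interchanges $\omega$ and $\tilde\omega$ shows that $J$ is symmetric. By Fubini's theorem, $P\Phi_0(\rho\omega)$ and $\Phi_1(\rho\omega)$ are the integrals of $(2\pi)^{-N}G_0(\tilde\rho\tilde\omega)$ over $\R^N$ against $J(\omega,\tilde\omega)$ and $J(\tilde\omega,\omega)$, respectively. This proves the claim, and hence
\begin{equation}\label{e-Phi}
\Phi_2(y_1,y_2)=(2\pi)^d\,h_{d,3}(y_1)\,P\Phi_0(y_1,y_2).
\end{equation}

Suppose that $R(\varphi)=R<\infty$. Then $g_\varphi$ vanishes outside the disc of radius $R$. By Lemma \ref{l-speed}(ii), $\Phi_0$ vanishes outside the ball of radius $R$, and by \eqref{e-Phi} so does $\Phi_2$. Integrate $\Phi_2$ over all coordinates except the first of $y_1$ and the first of $y_2$. The resulting function on $\R^2$ is even in each variable, vanishes outside the disc of radius $R$, and has Fourier transform $G_2$. Lemma \ref{l-speed}(i), applied on $X'$, gives $R(\E\varphi)\le R$.

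\medskip\noindent{\bf Step 4: injectivity.}
All the constructions extend linearly to a difference $\varphi$ of two members of $\PP^{N'-N}(X)$. Suppose that $\E\varphi=0$. Uniqueness of spectral measures and continuity give $G_2(n+\lambda',r)=0$ on $\Sigma$.

Fix $\xi_2$ and a unit vector $e\in\R^d$. For complex $\nu$, real $\eta$ and every $L$, integration by parts gives
\[
|\wh h_{d,3}(\nu e-\eta)|\le C_L\,(1+|\nu e-\eta|)^{-L}e^{3|\operatorname{Im}\nu|}.
\]
As $G_1$ is bounded, $\nu\mapsto G_2(\nu e,\xi_2)$ extends to an entire function that is $O(e^{3|\operatorname{Im}\nu|})$. It vanishes on $\lambda'+\Z_+$. By Carlson's theorem, an entire function of exponential type less than $\pi$ with these zeros vanishes identically. Thus $G_2=0$.

By \eqref{e-Phi}, $P\Phi_0=0$ on the set $\{|y_1|<3\}$. This set meets each sphere $|y|=\rho>0$ in a nonempty open subset. That sphere is connected and $P\Phi_0$ is real analytic on it, so $P\Phi_0=0$ everywhere. The function $\Phi_0$ is real, and for every $\rho$
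\[
0=\int\Phi_0(\rho\omega)\,P\Phi_0(\rho\omega)\,d\sigma(\omega)=\sum_{j\ge0}\frac1{j!}\Big|\int\omega^{\otimes j}\,\Phi_0(\rho\omega)\,d\sigma(\omega)\Big|^2 .
\]
So $\Phi_0(\rho\,\cdot)$ is orthogonal to all polynomials. Hence $\Phi_0=0$ and $G_0=0$. It follows that $h(\alpha)q_k(y_2)A\varphi(\cos\alpha,|y_2|)=0$, so $A\varphi=0$. Lemma \ref{l-A} gives $\varphi=0$, which completes (i).

\medskip\noindent{\bf Step 5: Sobolev kernels.}
Assume the hypothesis of (iii). Then $\varphi\in\PP^{N'-N}(X)$ because $M>N'$. Since $N_{d,n}\sum_jc_{n,j}\asymp1$, formulas \eqref{e-G0}, \eqref{e-cut} and \eqref{e-weight} give
\[
G_0(\nu,|\xi_2|)\asymp\sum_{n\in\Z}\int_{\R^k}\frac{\wh h(\nu-n)\,e^{-|\xi_2-\eta|}}{(1+|n|+|\eta|)^{M}}\,d\eta\asymp(1+|\nu|+|\xi_2|)^{-M}.
\]
By \eqref{e-H} and \eqref{e-weight}, the same bounds hold for $G_1$ and then for $G_2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-bound}]
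Write $\varphi\preceq\psi$ if $\psi-\varphi$ is positive definite, that is, if $\mu_\varphi\le\mu_\psi$. When both functions lie in $\PP_c^s(X)$, so does their difference, and additivity gives $T\varphi\preceq T\psi$. Fix $\psi\in\PP_c^s(X)$ with $T\psi\ne0$. The constants $c,C>0$ below do not depend on $\varepsilon,\delta\in(0,1]$.

\medskip\noindent{\bf Step 1: a majorant with small support.}
This step is modelled on Wiener's argument for functions with nonnegative Fourier coefficients \citep[see][]{shapiro}. Put
\[
f_\varepsilon(x)=\varepsilon^d\sum_{n\ge0}N_{d,n}\,\wh h_{1,1}\big(\varepsilon(n+\lambda)\big)\,W_n^d(x).
\]
By Lemma \ref{l-speed}, $f_\varepsilon(\cos\theta)=0$ for $\theta>\varepsilon$. The coefficients are positive, and the one of degree zero is at least $c\varepsilon^d$. Thus $1\preceq C\varepsilon^{-d}f_\varepsilon$. The rapid decrease of $\wh h_{1,1}$ gives $\|f_\varepsilon\|_0\le C$ and $\|f_\varepsilon\|_s\le C\varepsilon^{-s}$.

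Fix $M>k+s$. Let $\chi$ be the product of $h_{k,1}$ with the inverse Fourier transform of $(1+|\xi|)^{-M}$ on $\R^k$. Then $\chi$ is radial, vanishes outside the unit ball, and satisfies $\wh\chi(\xi)\asymp(1+|\xi|)^{-M}$. For $\chi_\delta(t)=\chi(t/\delta)$ we have $\|\chi_\delta\|_0\le C$ and $\|\chi_\delta\|_s\le C\delta^{-s}$.

Choose a real radial $\eta\in C_c^\infty(\R^k)$ with $\eta(t)=1$ on the support of $\psi$. The Fourier transform of $\delta^{-k}\chi_\delta$ is
\[
\wh\chi(\delta\xi)\ge c(1+|\xi|)^{-M}\ge c'|\wh\eta(\xi)|.
\]
So $C\delta^{-k}\chi_\delta-\eta$ is positive definite, and multiplying by $\psi$ gives $\psi\preceq C\delta^{-k}\psi\chi_\delta$. The function $\psi_{\varepsilon,\delta}=\psi f_\varepsilon\chi_\delta$ is supported in $[0,\varepsilon]\times[0,\delta]$ and satisfies
\begin{equation}\label{e-maj}
\psi\preceq C\varepsilon^{-d}\delta^{-k}\psi_{\varepsilon,\delta},\qquad\|\psi_{\varepsilon,\delta}\|_s\le C\min\{\varepsilon,\delta\}^{-s}.
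\end{equation}
The second bound follows from \eqref{e-prod}, since $f_\varepsilon\chi_\delta$ has a product spectral measure and $\br z^s\le2^s\big((1+n)^s+r^s\big)$.

\medskip\noindent{\bf Step 2: the mass of the image.}
Put $u=T\psi_{\varepsilon,\delta}$. In the local case we consider only $\delta=\varepsilon$. In both cases $u$ is then supported in $[0,2\varepsilon]\times[0,2\delta]$. As $|u|\le u(1,0)$, formula \eqref{e-dens} gives $\wh u\le C\varepsilon^{d'}\delta^{k'}u(1,0)$.

Fix a compact $K\subset\Sigma$ with $\mu_{T\psi}(K)>0$. By \eqref{e-maj},
\[
\mu_{T\psi}(K)\le C\varepsilon^{-d}\delta^{-k}\mu_u(K)\le C\varepsilon^{-a}\delta^{-b}u(1,0).
\]
So the total mass of $\mu_u$ is $u(1,0)\ge c\,\varepsilon^a\delta^b$.

\medskip\noindent{\bf Step 3: the location of the mass.}
The two marginals of $\mu_u$ are the spectral measures of $u(\cdot,0)$ on $\S^{d'}$ and of $u(1,\cdot)$ on $\R^{k'}$. These functions are bounded by $u(1,0)$ and have supports of volume $O(\varepsilon^{d'})$ and $O(\delta^{k'})$. Hence, for $\rho>0$,
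\[
\mu_u\{1+n\le\rho\}\le C(\varepsilon\rho)^{d'}u(1,0),\qquad\mu_u\{r\le\rho\}\le C(\delta\rho)^{k'}u(1,0).
\]
For a small $c_0>0$, at least half of the mass therefore lies where $1+n>c_0/\varepsilon$ and $r>c_0/\delta$. Thus
\begin{equation}\label{e-tail}
\mu_u\big\{\br z\ge c_0/\min\{\varepsilon,\delta\}\big\}\ge c\,\varepsilon^a\delta^b .
\end{equation}

\medskip\noindent{\bf Step 4: summation.}
Let $\varphi_\varepsilon$ be $\varepsilon^s\psi_{\varepsilon,\varepsilon}$ if $\gamma=a+b$. Otherwise $T$ preserves boxes, and we let $\varphi_\varepsilon$ be $\varepsilon^s\psi_{\varepsilon,1}$ if $\gamma=a$, or else $\varepsilon^s\psi_{1,\varepsilon}$. By \eqref{e-maj} and \eqref{e-tail},
\[
\|\varphi_\varepsilon\|_s\le C,\qquad\mu_{T\varphi_\varepsilon}\{\br z\ge c_0/\varepsilon\}\ge c\,\varepsilon^{s+\gamma}.
\]
For any sequence $\varepsilon_j\in(0,1]$, the function $\varphi=\sum_{j\ge1}2^{-j}\varphi_{\varepsilon_j}$ lies in $\PP_c^s(X)$. Moreover $2^{-j}T\varphi_{\varepsilon_j}\preceq T\varphi$ for every $j$.

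If $s+\gamma<0$, choose $\varepsilon_j$ with $\varepsilon_j^{s+\gamma}\ge4^j$. Then $T\varphi(1,0)\ge c2^j$ for all $j$, which is impossible. So $s+\gamma\ge0$. Now choose $\varepsilon_j$ with $\ell(c_0/\varepsilon_j)\ge4^j$. The integral in the statement is at least $c\,c_0^{s+\gamma}2^j$ for every $j$, and so it is infinite.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-main}]
If (i) holds, then $s\ge N'-N$, and Theorem \ref{t-E} shows that $\E$ satisfies (ii). Restriction to $\PP_c^s(X)$ shows that (ii) implies (iii). Finally, suppose that (iii) holds and that $s'>s+a+b$. Theorem \ref{t-bound}, with $\ell(\rho)=\rho^{s'-s-a-b}$, gives $\varphi\in\PP_c^s(X)$ with $\|T\varphi\|_{s'}=\infty$. This is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-box}]
Put $\gamma=\min\{a,b,a+b\}$. Necessity follows from Theorem \ref{t-bound} as in the previous proof. For sufficiency, \eqref{e-disc}, \eqref{e-w0} and \eqref{e-mom} give
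\[
\int_\Sigma\br z^{s'}G_0(n+\lambda',r)\,dm_{X'}\asymp\int_\Sigma\br z^{s'}w_0(z)\,d\mu_\varphi(z).
\]
If $z_1\ge z_2$, then $1+z_1\asymp\br z$ and $(1+z_2)^{-b}\le\br z^{\max\{0,-b\}}$. Together with the symmetric case, this shows that $w_0(z)\le C\br z^{-\gamma}$. Hence $\|\B\varphi\|_{s'}\le C\|\varphi\|_s$ when $s'\le s+\gamma$. By \eqref{e-G0}, $\B\varphi\ne0$ for $\varphi\ne0$. Lemma \ref{l-speed}(i), applied to $g_\varphi$ on $X'$, shows that $\B$ preserves boxes.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-rigid}]
We start with the converse, which is classical in substance. Let $d=d'$ and let $\varphi\in\PP_c^\infty(X)$ have range $R$. Fix $\theta$ and integrate $\varphi(\cos\theta,|y_2|)$ over $k-1$ coordinates of $y_2$. This gives an even function $g(\beta)$ that vanishes when $\theta^2+\beta^2>R^2$. Up to a constant, $\M\varphi(\cos\theta,\cdot)$ is the radial function on $\R^{k'}$ with Fourier transform $\wh g(|\xi|)$. By Lemma \ref{l-speed}, it vanishes when $\theta^2+t^2>R^2$. So $\M$ is local and maps into $\PP_c^\infty(X')$. Interchanging $k$ and $k'$ gives a local inverse.

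Now let $T$ be as in the statement. We adapt two classical ideas: order isomorphisms of function spaces come from point maps \citep{kaplansky}, and operators that do not enlarge supports are differential \citep{peetre}.

\medskip\noindent{\bf Step 1: majorants.}
Let $\mathcal S$ be the Fr\'echet lattice of real continuous rapidly decreasing functions on $\Sigma$, with the norms $\sup_z\br z^j|F(z)|$. Let $V\subset\mathcal S$ consist of the transforms \eqref{e-dens} of real functions with finite range and a smooth kernel on $X$. Its nonnegative members, which form a cone $V_+$, are the transforms of the members of $\PP_c^\infty(X)$. Define $V'$ in the same way for $X'$. By Lemma \ref{l-speed}, the positive function
\[
B_\varepsilon(n,r)=\wh h_{1,1}\big(\varepsilon(n+\lambda)\big)\,\wh h_{1,1}(\varepsilon r)
\]
lies in $V_+$ and corresponds to a range of at most $2\varepsilon$.

Let $F$ be a bounded, rapidly decreasing function on $\Sigma$, continuous or not. Let $F_j$ be the supremum of $|F|$ on $2^j\le\br z<2^{j+1}$. The series $\sum_{j\ge0}F_jB_{2^{-j}}$ converges in $\mathcal S$ to a member of $V_+$, and a constant multiple of it dominates $|F|$. In particular $V=V_+-V_+$. The same holds on $X'$, so $T$ induces a linear order isomorphism from $V$ onto $V'$.

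\medskip\noindent{\bf Step 2: a point map.}
The space $V$ is dense in $\mathcal S$. Indeed, it contains every function that vanishes off one half-line $\{n\}\times[0,\infty)$ and agrees there with the transform of a real radial member of $C_c^\infty(\R^k)$. Such transforms are dense among real radial Schwartz functions, and hence among the rapidly decreasing continuous functions of $r$.

A positive linear functional on a majorizing subspace extends to a positive functional, and positive functionals on a Fr\'echet lattice are continuous \citep[Chapters 1 and 2]{aliprantis}. So every positive functional on $V$ has a unique positive extension to $\mathcal S$. By the Riesz theorem and the density of compactly supported functions, this extension is integration against a nonnegative measure. The extreme rays of the cone of positive functionals on $V$ are therefore given by the point evaluations, one ray for each point of $\Sigma$. The same is true of $V'$. The adjoint of $T$ matches these rays, so
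\[
\wh{T\varphi}(z)=\vartheta(z)\,\wh\varphi(\tau(z)),\qquad z\in\Sigma,
\]
for a function $\vartheta>0$ and a bijection $\tau$ of $\Sigma$.

\medskip\noindent{\bf Step 3: multipliers.}
Suppose that multiplication of spectral densities by a function $m$ maps $\PP_c^\infty(X')$ into itself, and enlarges ranges by at most a fixed factor. We claim that $m$ is a polynomial in $(n+\lambda')^2$ and $r^2$. In this step $B_\varepsilon$ refers to $X'$.

Since $mB_1$ is continuous, so is $m$. If $m$ were not of polynomial growth, there would be distinct points $z_j\to\infty$ with $m(z_j)\ge\br{z_j}^j$. Step 1 would give $\varphi\in\PP_c^\infty(X')$ with $\wh\varphi(z_j)\ge\br{z_j}^{-j}$, and $m\wh\varphi$ would not tend to zero. So $m$ has polynomial growth. It thus defines a spectral multiplier from $C_c^\infty(X')$ to $C^\infty(X')$ that commutes with the isometries of both factors.

The distribution kernel of this operator is the limit, as $\varepsilon\to0$, of the kernels with densities $mB_\varepsilon/\wh h_{1,1}(0)^2$. These have range $O(\varepsilon)$, so the limit is supported on the diagonal. The operator is therefore an invariant differential operator. Its principal symbol at a point is invariant under $O(d')\times O(k')$, and so equals that of a polynomial in the two Laplacians. Subtracting this polynomial and using induction on the order proves the claim. The corresponding claim holds on $X$.

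\medskip\noindent{\bf Step 4: $d=d'$.}
The operators $D=\lambda^2-\Delta_1$ and $D=-\Delta_2$ are local maps of $\PP_c^\infty(X)$ into itself, with multipliers $(n+\lambda)^2$ and $r^2$. The multiplier of $TDT^{-1}$ is that of $D$ composed with $\tau$, and Step 3 applies to it.

Use the coordinates $(u,v)=((n+\lambda')^2,r^2)$ on the domain of $\tau$, and $((n+\lambda)^2,r^2)$ on its image. Then $\tau$ is the restriction of a polynomial map $(p_1,p_2)$ of $\R^2$. By symmetry, so is $\tau^{-1}$. A polynomial that vanishes on infinitely many parallel half-lines is zero. Hence the two polynomial maps are inverse to each other, and the Jacobian of $(p_1,p_2)$ is a nonzero constant.

On each half-line $p_1$ takes countably many values, so it is constant there. Thus $\partial_vp_1=0$, and the Jacobian is $p_1'(u)\,\partial_vp_2$. It follows that
\[
p_1=c_1u+c_2,\qquad p_2=c_3v+p(u),\qquad c_1c_3\ne0,
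\]
where $p$ is a polynomial. As $\tau$ is bijective and $p_1$ is one-to-one in $u$, each half-line is mapped onto a whole half-line. This forces $c_3>0$ and $p=0$. Also $c_1>0$, because $p_1$ is nonnegative for arbitrarily large $u$. So $p_1$ is an increasing bijection between the two discrete sets, and
\[
(n+\lambda)^2=c_1(n+\lambda')^2+c_2,\qquad n\in\Z_+ .
\]
Comparing coefficients gives $c_1=1$ and $\lambda=\lambda'$. Hence $d=d'$ and $\tau(n,r)=(n,\sqrt{c_3}\,r)$.

\medskip\noindent{\bf Step 5: identification of $T$.}
Put $U\varphi(x,t)=c_3^{-k/2}\varphi(x,t/\sqrt{c_3})$, so that $\wh{\M U\varphi}=\wh\varphi\circ\tau$. The bijection $\M U$ and its inverse enlarge ranges by at most a fixed factor. The operators $T(\M U)^{-1}$ and $\M UT^{-1}$ have multipliers $\vartheta$ and $1/\vartheta$. By Step 3 both are polynomials, so $\vartheta$ is constant and $T=\vartheta\,\M U$.

Both $T$ and $\M$ preserve ranges exactly, and so $U$ does too. For $\varphi(x,t)=h_{k,1}(t)$ this gives $\pi^2+c_3=\pi^2+1$. Thus $c_3=1$ and $T=\vartheta\,\M$.
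\end{proof}

\end{document}
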